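\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Information Retrieval from Coded Databases\\ with Colluding Servers and Sublinear Upload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk retrieves one of $m$ files from storage coded with an $[n,k]$ generalized Reed--Solomon code, privately against $t$ colluding servers, at rate $\frac{n-(k+t-1)}{n}$. Its upload is linear in $m$. We show that this rate can be approached with polynomially smaller upload. Fix the code, any $1\le t\le n-k$ and any $\eps>0$. For all large $m$ we construct a perfectly private, zero-error scheme that comes within $\eps$ of this rate, uploads at most $m^{1-1/n+\eps}$ bits, and needs at most $m^{\eps}$ rows per file. For $t=1$ the upload is at most $m^{\eps}$ bits. For example, a file of $\Lambda$ bits can be retrieved from two non-colluding replicas with total communication $(2+\eps)\Lambda+m^{\eps}$. The construction applies to every star product scheme over every linear storage code.
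\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user fetches one of $m$ files from $n$ servers, and no $t$ of the servers may learn which one. Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}, who introduced the problem, counted all communication and mainly considered one-bit files. In that model two non-colluding servers suffice for communication $m^{o(1)}$, as Dvir and Gopi \cite{DG} showed using matching vector codes \cite{Yek,Efr}. A recent preprint \cite{QP} lowers this to $2^{O((\log\log m)^2)}$.

A second line of work takes the files to be long, disregards the upload, and maximizes the \emph{rate}, the ratio of file size to download. As $m\to\infty$, the best rate is $1-t/n$ for replicated storage \cite{SJ}, and $1-k/n$ for non-colluding servers that use an $[n,k]$ MDS code \cite{BU}. Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} joined the two cases with their \emph{star product scheme}, which has rate $\frac{n-(k+t-1)}{n}$ on generalized Reed--Solomon (GRS) codes. Converses for this rate within classes of linear schemes are given in \cite{HFLH}.

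Neither line covers a database with very many files of moderate length. The upload of the star product scheme is proportional to $m$, as its authors point out, so its rate describes the true cost only when a file has far more symbols than there are files. The schemes of the first kind have short queries, but if they are run bit by bit on a long file, their rate tends to zero. It is known that non-colluding replicated servers need linear upload to attain the capacity exactly \cite{SJLDC,TSC}. The work closest to ours is that of Fosli, Ishai, Kolobov and Wootters \cite{FIKW}. For replicated storage they obtain rate $1-dt/n$ with upload $O(m^{1/d})$, and they obtain subpolynomial upload at high rate by adding servers. In their tradeoff the first step below linear upload lowers the rate from $1-t/n$ to $1-2t/n$, which leaves nothing when $n\le 2t$. We know of no published scheme for $n\le 2t$ that has upload $o(m)$ and rate bounded away from zero.

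We show that an arbitrarily small loss of rate is enough. Every fixed star product scheme can be turned into a scheme with the same servers, the same storage code and the same $t$, which keeps a fraction $1-\eps$ of the rate and uploads at most $m^{1-1/n+\eps}$ bits once $m$ is large (Theorem~\ref{main}). For $t=1$ the upload is at most $m^\eps$. The files need at most $m^\eps$ rows, so the saving carries over to the total communication. For GRS storage, retrieving a file of any length $\Lambda$ costs at most
\[
\Bigl(\frac{n}{n-(k+t-1)}+\eps\Bigr)\Lambda+
\begin{cases} m^{\eps} & \text{if } t=1,\\ m^{1-1/n+\eps} & \text{if } t\ge 2\end{cases}
\]
bits (Theorem~\ref{grs}). When $k=1$ or $t=1$, the factor in front of $\Lambda$ is optimal up to $\eps$ as $m\to\infty$. These statements are asymptotic, and the constants in our proofs are very large. We do not know whether the exponent $1-1/n$ can be lowered.

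The proof has two parts. The first is a two-party distributed point function, in the sense of Gilboa and Ishai \cite{GI}, that is information-theoretically private and has short keys. Its values are matrices, and it is correct only modulo a small subspace (Theorem~\ref{dpf}). It is built from matching vectors in two characteristics, like the schemes of \cite{Efr,BIKO,DG}. The new element is a linear sketch that removes nearly all of the download overhead of such schemes. The second part deals with collusion. We choose the star product query of each server inside a subspace of sublinear dimension that is named by $O(\log m)$ bits, and use point functions to apply this query without disclosing it. Here we draw on the PIR schemes with logarithmic queries of \cite{BIK}, on the idea from \cite{BGIK} of secret-sharing the user's decoding vector among the servers, and on the share conversion of \cite{CDI}.

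\section{Coding-Theoretic Preliminaries}

This section fixes notation and develops the two tools from which the point function is built.

\subsection{Basic Definitions}

Throughout, $\F_q$ is a finite field of characteristic $p$. We write $[n]=\{1,\dots,n\}$, $\ip{\cdot}{\cdot}$ for the standard inner product, $e_i$ for a standard basis vector, $\delta_{ij}$ for the Kronecker delta, and $H$ for the binary entropy function. If $K$ is a subspace, a congruence $A\equiv A'\pmod K$ between matrices means that all columns of $A-A'$ lie in $K$.

The coordinatewise product of two vectors is $v\star w$. For linear codes $C,D\subseteq\F_q^n$, the \emph{star product} $C\star D$ is the span of all $v\star w$ with $v\in C$ and $w\in D$. We call $D$ \emph{$t$-uniform} if its projection to any $t$ coordinates is onto, or equivalently if $D^\perp$ has minimum distance greater than $t$.

\subsection{Matching Vectors}

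The next lemma is standard \cite{FW,BBR,Gro}. We include a proof because we need one of the two families to consist of tensor powers. For $w\in\{0,1\}^h$ and a given integer $J$, put $\widehat w=(1,w)^{\otimes J}\in\F_p^{(h+1)^J}$.

\begin{lemma}\label{mv}
Let $p'\ne p$ be a prime, let $J+1\ge 2p'$ be a power of $p$, and let $h>J$. There are an integer $U\le 2^{H(p'/(J+1))h}$ and vectors $\mathbf a_z,\mathbf b_z\in\F_{p'}^U$ and $\mathbf v_z\in\F_p^{(h+1)^J}$, for $z\in\{0,1\}^h$, such that
\begin{itemize}
\item[(i)] $\ip{\mathbf a_w}{\mathbf b_w}=1$ and $\ip{\mathbf v_w}{\widehat w}=1$ for all $w$;
\item[(ii)] if $z\ne w$, then $\ip{\mathbf a_z}{\mathbf b_w}=0$ or $\ip{\mathbf v_z}{\widehat w}=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For a power $P$ of a prime, consider $\theta_P(d)=\sum_{i<P}(-1)^i\binom di$ modulo that prime. Since $(1+X)^P=1+X^P$, it depends only on $d\bmod P$, and for $0\le d<P$ it equals $(1-1)^d$. So $\theta_P(d)$ is $1$ if $P\mid d$ and $0$ otherwise. Let $d$ be the Hamming distance between $z$ and $w$. Then $\binom di$ is the $i$th elementary symmetric polynomial in the quantities $z_l+w_l-2z_lw_l$. Hence $\theta_P(d)$ is a multilinear polynomial of degree less than $P$ in $z$, and likewise in $w$.

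Let $P'$ be the least power of $p'$ with $P'(J+1)>h$, so that $P'\le p'h/(J+1)\le h/2$. Let $\mathbf a_z$ list the multilinear monomials of degree less than $P'$ in $z$. Their number $U$ satisfies the stated bound. Choose $\mathbf b_w$ and $\mathbf v_z$ as coefficient vectors, so that $\ip{\mathbf a_z}{\mathbf b_w}=\theta_{P'}(d)$ and $\ip{\mathbf v_z}{\widehat w}=\theta_{J+1}(d)$. The only multiple of $P'(J+1)$ in $\{0,\dots,h\}$ is $0$, which gives (i) and (ii).
\end{proof}

\subsection{Inner Product Sketches}

Let $\E$ be a finite field of characteristic $p$.

\begin{definition}\label{sketchdef}
An \emph{$(N,M,c)$-sketch} over $\E$ for a set $\W\subseteq\E^h$ is a family of at most $N$ linear maps $S_\nu:\E^h\to\E^c$ with the following property. For every $w\in\W$ there are indices $\nu_1,\dots,\nu_M$ and linear forms $B_1,\dots,B_M$ on $\E^c$ such that
\begin{equation}\label{sketch}
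B_{l'}(S_{\nu_l}v)=\delta_{ll'}\ip vw\qquad\text{for all $v\in\E^h$ and $l,l'\in[M]$.}
\end{equation}
\end{definition}

Thus the single vector $\sum_lS_{\nu_l}v_l$ determines all $M$ inner products $\ip{v_l}w$. The maps $v\mapsto\ip vw$ form a $(p^h,1,1)$-sketch for $\F_p^h$. We want to keep the overhead $c/M$ bounded while making both $N$ and $c$ subexponential in $h$. The first step uses the disjoint recovery pairs of the Hadamard code.

\begin{lemma}\label{halve}
Let $\lambda\ge1$ and suppose that $2^\lambda$ divides $h$. If $\F_p^{h/2}$ has an $(N,M,c)$-sketch over $\E$, then $\F_p^h$ has a $(\lambda MN,\ \lambda M,\ Mh+\lambda^2c)$-sketch over $\E$.
\end{lemma}

\begin{proof}
Index the $h$ coordinates by $\xi\in\{0,1\}^\lambda\times[h/2^\lambda]$. For $\alpha\in[\lambda]$, let $\xi^\alpha$ be $\xi$ with its bit $\xi_\alpha$ flipped. For $\alpha,\beta\in[\lambda]$ and $v,w,\omega\in\E^h$ define
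\[
\partial_\alpha w=(w_{\xi^\alpha}-w_\xi)_{\xi:\,\xi_\alpha=0},\qquad
P_\alpha v=\sum_{\xi:\,\xi_\alpha=0}(v_\xi+v_{\xi^\alpha})(e_{\xi^\alpha}-e_\xi),\qquad
A_{\beta,w}(\omega)=\sum_\xi\xi_\beta w_\xi\omega_\xi .
\]
If $\partial_\alpha w=0$, then
\[
A_{\beta,w}(P_\alpha v)=\sum_{\xi:\,\xi_\alpha=0}(v_\xi+v_{\xi^\alpha})\,w_\xi\,\bigl((\xi^\alpha)_\beta-\xi_\beta\bigr)=\delta_{\alpha\beta}\ip vw .
\]
Both sides are bilinear in $(v,w)$, so in general their difference depends on $w$ only through $\partial_\alpha w$. Hence there are linear maps $R_{\alpha\beta}:\E^h\to\E^{h/2}$ such that
\begin{equation}\label{defect}
A_{\beta,w}(P_\alpha v)-\ip{R_{\alpha\beta}v}{\partial_\alpha w}=\delta_{\alpha\beta}\ip vw\qquad\text{for all $v,w$.}
\end{equation}

The new maps take values in a space with components $\omega_l\in\E^h$ for $l\in[M]$ and $\omega_{\alpha\beta}\in\E^c$ for $\alpha,\beta\in[\lambda]$. They are indexed by triples $(\alpha,l,\nu)$. The vector $S'_{\alpha,l,\nu}v$ has $\omega_l=P_\alpha v$, has $\omega_{\alpha\beta}=S_\nu R_{\alpha\beta}v$ for every $\beta$, and is zero in all other components.

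Given $w\in\F_p^h$, let $\nu_{\alpha,l}$ and $B_{\alpha,l}$ be the indices and forms that the old sketch provides for $\partial_\alpha w\in\F_p^{h/2}$. Select the $\lambda M$ indices $(\alpha,l,\nu_{\alpha,l})$ and the forms
\[
B'_{\beta,l'}=A_{\beta,w}(\omega_{l'})-\sum_{\alpha}B_{\alpha,l'}(\omega_{\alpha\beta}).
\]
By \eqref{sketch}, the value of $B'_{\beta,l'}$ on $S'_{\alpha,l,\nu_{\alpha,l}}v$ is $\delta_{ll'}$ times the left side of \eqref{defect}. It therefore equals $\delta_{ll'}\delta_{\alpha\beta}\ip vw$.
\end{proof}

The second step makes the overhead constant. It evaluates derivatives of polynomials, as in \cite{WY}, and its dimension count is of the kind used in interference alignment \cite{CJ}.

\begin{lemma}\label{derive}
Suppose that $0\notin\W$ and that $\W$ has an $(N,M,c)$-sketch over $\E$ with $c\ge2M$. Let $r=\lfloor c/M\rfloor$ and assume $|\E|>r$. Then $\W$ has an $(N',M',c')$-sketch over $\E$ with
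\[
N'\le N(c|\E|)^M(9M)^r,\qquad c'\le(c+1)(9M)^r,\qquad c'\le 8M'.
\]
\end{lemma}

\begin{proof}
Fix distinct $\zeta_0,\dots,\zeta_r\in\E$. Let $\mathcal G\subseteq\E^{c-M}$ consist of the $\binom{c-M+r}{r}$ points $(\zeta_{i_1},\dots,\zeta_{i_{c-M}})$ with $\sum_l i_l\le r$. Every function on $\mathcal G$ is given by a polynomial of degree at most $r$, because the Newton polynomials $\prod_l\prod_{i<i_l}(X_l-\zeta_i)$ have a triangular, invertible evaluation matrix on $\mathcal G$. Let $\mathcal I\subseteq\E^c$ be the set of vectors that lie in $\mathcal G$ after some $M$ of their coordinates are deleted. Then $|\mathcal I|\le(c|\E|)^M|\mathcal G|$.

Let $\mathcal P$ be the space of polynomials of degree at most $r+1$ in $c$ variables. The new maps take values in the dual of $\mathcal P$, so $c'=\binom{c+r+1}{r+1}$. For an old index $\nu$ and a point $\omega\in\mathcal I$, let $S'_{\nu,\omega}v$ be the functional
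\[
P\longmapsto\ip{\nabla P(\omega)}{S_\nu v}.
\]

Given $w\in\W$, take $\nu_l$ and $B_l$ as in \eqref{sketch}. As $w\neq0$, the forms $B_l$ are independent. Their common kernel therefore projects isomorphically onto some $c-M$ coordinates. Let $\mathcal I_w\subseteq\mathcal I$ be the set of points of the kernel that project into $\mathcal G$. For $\omega'\in\mathcal I_w$, choose a polynomial $Q_{\omega'}$ of degree at most $r$ that is $1$ at $\omega'$ and $0$ on the rest of $\mathcal I_w$. Select the $M'=M|\mathcal G|$ indices $(\nu_l,\omega)$ with $\omega\in\mathcal I_w$. As forms, take evaluation at the polynomials $Q_{\omega'}B_{l'}\in\mathcal P$. Since $B_{l'}(\omega)=0$, the product rule gives
\[
\ip{\nabla(Q_{\omega'}B_{l'})(\omega)}{S_{\nu_l}v}=Q_{\omega'}(\omega)\,B_{l'}(S_{\nu_l}v)=\delta_{\omega\omega'}\delta_{ll'}\ip vw ,
\]
so the new maps form a sketch.

We have $c<(r+1)M\le2rM$, and hence $\binom{c+r}r\le(\mathrm e(c+r)/r)^r\le(9M)^r$. This gives the first two bounds. For the third,
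\[
\frac{c'}{M'}=\frac{c+r+1}{(r+1)M}\prod_{i=1}^r\frac{c+i}{c-M+i}\le2\Bigl(1-\frac Mc\Bigr)^{-c/M}\le8.\qedhere
\]
\end{proof}

\begin{proposition}\label{small}
Let $\eta>0$. For all large $h$ there are a field $\E\supseteq\F_p$ with $|\E|\le ph$ and an $(N,M,c)$-sketch over $\E$ for $\F_p^h\setminus\{0\}$ with $N,c\le2^{\eta h}$ and $c\le8M$.
\end{proposition}

\begin{proof}
Choose constants $\kappa\ge1$ and then $\lambda\ge3$ such that
\[
\frac{\log_2p}{2^\kappa}\le\frac\eta3\qquad\text{and}\qquad\frac3\lambda\log_2(9M_0)\le\frac\eta3,\quad\text{where } M_0=\lambda^{2^\kappa-1}.
\]
Take $\E$ with $h<|\E|\le ph$. Let $h_0=h+O(1)$ be the least multiple of $2^{\kappa+\lambda^{2^\kappa}}$ that is at least $h$. Start from the $(p^{h_0/2^\kappa},1,1)$-sketch in dimension $h_0/2^\kappa$. For $i=\kappa-1,\dots,0$, pass to dimension $h_0/2^i$ by Lemma~\ref{halve}, used with $\lambda^{2^i}$ in place of $\lambda$. The overhead $\rho_i$ in dimension $h_0/2^i$ satisfies $\rho_\kappa=1$ and
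\[
\lambda^{2^i-1}\rho_i=\frac{h_0}{2^i\lambda}+\lambda^{2^{i+1}-1}\rho_{i+1}.
\]
Summing over $i$ gives $h_0/\lambda\le\rho_0\le2h_0/\lambda+M_0$. Padding vectors with zeros, we obtain an $(N_0,M_0,c_0)$-sketch for $\F_p^h$ with $N_0=O(2^{\eta h/3})$ and, for large $h$, with $2\le c_0/M_0\le3h/\lambda$.

Now apply Lemma~\ref{derive} to $\F_p^h\setminus\{0\}$. Here $r\le3h/\lambda<|\E|$, so $(9M_0)^r\le2^{\eta h/3}$. The factors $(c_0|\E|)^{M_0}$ and $c_0+1$ are polynomial in $h$, and the claim follows.
\end{proof}

\section{Coded Storage and Private Information Retrieval}\label{model}

We use the storage model of \cite{FGHK}. The files $x^1,\dots,x^m$ are matrices over $\F_q$ with $k$ columns and a common number of rows. Every row is encoded with a linear $[n,k]$ code $C$, and server $j$ keeps the $j$th column $y^\ell_j$ of every encoded file $y^\ell$. We use $i$ for the index of the requested file and $\ell$ for an arbitrary file index. From now on, entries of vectors are written in parentheses.

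\begin{definition}
A \emph{PIR scheme} gives, for each $i\in[m]$, a random tuple of \emph{queries} $(q_1,\dots,q_n)$, which are bit strings of fixed lengths. Server $j$ responds with a fixed number of $\F_q$-linear combinations of its stored symbols, with coefficients determined by $q_j$. From the responses and its own random choices, the user must always recover $x^i$. The \emph{upload} is the total length of the queries. The \emph{rate} is the size of a file divided by the total size of the responses. The scheme \emph{protects against $t$ colluding servers} if, for every $T\subseteq[n]$ of size $t$, the distribution of $(q_j)_{j\in T}$ does not depend on $i$.
\end{definition}

In \cite{FGHK} a query is the list of the coefficients. The only change here is that a query may be a shorter description of that list.

\begin{definition}\label{starscheme}
Let $1\le t<n$. A \emph{star product scheme} for $C$ and $t$ consists of a $t$-uniform code $D\subseteq\F_q^n$ and vectors $\chi^{u,a}\in\F_q^n$, for $u\in[s]$ and $a\in[b]$, such that the map
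\begin{equation}\label{inj}
C^b\longrightarrow\bigl(\F_q^n/(C\star D)\bigr)^s,\qquad (c^a)_{a\in[b]}\longmapsto\Bigl(\sum_a\chi^{u,a}\star c^a\Bigr)_{u\in[s]}
\end{equation}
is injective. Its rate is $R=bk/(ns)$.
\end{definition}

These data yield a PIR scheme for files with $b$ rows. In iteration $u$, the $n$ coefficients applied to row $a$ of file $\ell$ form a uniformly random element of $D+\delta_{\ell i}\chi^{u,a}$, and the user reduces the responses modulo $C\star D$. The schemes of \cite{FGHK} are of this form, with $\chi^{u,a}$ the indicator vector of the set called $J^a_u$ there. Their upload is $bsnm$ symbols.

\section{Approximate Point Functions}

A two-party point function is a pair of keys, each independent of a secret point $w$, that expand to vectors differing only at $w$. We relax the last requirement by allowing differences elsewhere, provided that they all fall into one small subspace. In the following theorem the two keys are $Z$ and $Zg_w^\beta$, for a uniformly random group element $Z$.

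\begin{theorem}\label{dpf}
Let $\eta>0$. For all large $h$ there are an integer $L$ with $h^2\le L\le2^{\eta h}$, a finite group $\Gamma$ with $\log_2|\Gamma|\le2^{\eta h}$, and, for each $w\in\{0,1\}^h$, an element $g_w\in\Gamma$, a map $\Phi_w:\Gamma\to\F_p^{L\times L}$ and a subspace $K_w\subseteq\F_p^L$ of dimension at most $\eta L$, such that
\begin{equation}\label{point}
\Phi_z(Zg_w^\beta)-\Phi_z(Z)\equiv\beta\,\delta_{zw}I\pmod{K_w}
\end{equation}
for all $z,w\in\{0,1\}^h$, all $Z\in\Gamma$ and all integers $\beta\ge0$.
\end{theorem}

\begin{proof}
By telescoping it is enough to treat $\beta=1$. Fix a prime $p'\ne p$. Choose $J$ in Lemma~\ref{mv} so large that $U\le2^{\eta h/5}$, and then choose $r\geq 1$ with $(1-8^{-J})^r\le\eta$. Apply Proposition~\ref{small} in dimension $h+1$ with $\eta/(4Jr)$ in place of $\eta$. Take all $J$-fold tensor products of the maps of this sketch, and likewise of its forms. Identity \eqref{sketch} then holds for $\widehat w$ when $v$ is a pure tensor, and so for all $v$. This gives an $(N,M,c)$-sketch $(S_\nu)$ over $\E$ for the vectors $\widehat w$, with
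\[
c\le8^JM\qquad\text{and}\qquad N^r,\ c^r=O(2^{\eta h/4}).
\]

\emph{Step 1: alignment.} Each $\widehat w$ has entries in $\{0,1\}$ and first entry $1$. So the hyperplane $\widehat w^\perp$ is spanned by some of the vectors $e_\alpha$ and $e_\alpha-e_1$. Let $\mathcal V\subseteq\E^c$ consist of the images of all these vectors under all the maps $S_\nu$, together with the standard basis of $\E^c$. Let $\mathcal M$ be the disjoint union of $\mathcal V$ and the index set of the sketch. For $z\in\{0,1\}^h$ and $\mu\in\mathcal M$ put
\[
\tau_{z,\mu}=\begin{cases}S_\mu\mathbf v_z&\text{if $\mu$ is an index,}\\ \mu&\text{if $\mu\in\mathcal V$.}\end{cases}
\]

Fix $w$, and let $\nu_l$ and $B_l$ be the indices and forms for $\widehat w$. All the $B_l$ vanish on $\sum_lS_{\nu_l}(\widehat w^\perp)$, while $B_{l'}(\tau_{w,\nu_l})=\delta_{ll'}$ by Lemma~\ref{mv}(i). So the $M$ vectors $\tau_{w,\nu_l}$ are independent modulo $\sum_lS_{\nu_l}(\widehat w^\perp)$. By adding standard basis vectors, enlarge the latter space to a complement $K'_w$ of their span. Then $K'_w$ has dimension $c-M$ and has a basis inside $\mathcal V$. Let $\mathcal M_w\subseteq\mathcal M$ consist of this basis and of $\nu_1,\dots,\nu_M$. The vectors $\tau_{w,\mu}$ with $\mu\in\mathcal M_w$ form a basis of $\E^c$. If $\ip{\mathbf v_z}{\widehat w}=0$, then $\tau_{z,\mu}\in K'_w$ for all $\mu\in\mathcal M_w$.

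Now pass to $r$-fold tensors. For $\mu\in\mathcal M^r$ let $\tau_{z,\mu}=\tau_{z,\mu_1}\otimes\dots\otimes\tau_{z,\mu_r}$, and let $K_w=(K'_w)^{\otimes r}$. Then $\dim K_w\le(1-8^{-J})^rc^r\le\eta c^r$, and
\begin{itemize}
\item[(a)] the vectors $\tau_{w,\mu}$ with $\mu\in\mathcal M_w^r$ form a basis of $\E^{c^r}$;
\item[(b)] if $\ip{\mathbf v_z}{\widehat w}=0$ and $\mu\in\mathcal M_w^r$, then $\tau_{z,\mu}\in K_w$.
\end{itemize}
For $\mu\in\mathcal M_z^r$, let $\Pi_{z,\mu}$ be the projection onto the line spanned by $\tau_{z,\mu}$ along the other vectors of the basis that (a) gives for $z$. Thus $\sum_{\mu\in\mathcal M^r_z}\Pi_{z,\mu}=I$.

\emph{Step 2: keys.} Let $\K$ be the field with $(p')^{p-1}$ elements, so that $p$ divides $|\K^\times|$, and let $\zeta$ generate $\K^\times$. For a nonzero $v\in\K^U$, let $\psi(v)\in\F_p$ be the logarithm to base $\zeta$ of its first nonzero entry, reduced modulo $p$. Then $\psi(\zeta v)=\psi(v)+1$. Define a linear map $\gamma_w$ on $\K^U$ by
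\[
\gamma_wv=v+(\zeta-1)\ip v{\mathbf b_w}\,\mathbf a_w .
\]
It fixes $\mathbf b_w^\perp$ pointwise and multiplies $\mathbf a_w\notin\mathbf b_w^\perp$ by $\zeta$, so it is invertible. Let $\Gamma$ be the direct product of copies of $\mathrm{GL}_U(\K)$ indexed by $\mathcal M^r$. Let $g_w$ have component $\gamma_w$ at each $\mu\in\mathcal M_w^r$ and the identity elsewhere. Put
\[
\Phi_z(Z)=\sum_{\mu\in\mathcal M_z^r}\psi(Z_\mu\mathbf a_z)\,\Pi_{z,\mu}.
\]
This is defined because $\mathbf a_z\ne0$ and $Z_\mu$ is invertible. We have
\[
\Phi_z(Zg_w)-\Phi_z(Z)=\sum_{\mu\in\mathcal M_z^r\cap\mathcal M_w^r}\bigl(\psi(Z_\mu\gamma_w\mathbf a_z)-\psi(Z_\mu\mathbf a_z)\bigr)\Pi_{z,\mu}.
\]
If $z=w$, every coefficient is $1$ and the sum is $I$. If $z\ne w$, Lemma~\ref{mv}(ii) leaves two cases. When $\ip{\mathbf a_z}{\mathbf b_w}=0$, we have $\gamma_w\mathbf a_z=\mathbf a_z$ and every coefficient is $0$. When $\ip{\mathbf v_z}{\widehat w}=0$, every $\Pi_{z,\mu}$ in the sum has its image in $K_w$ by (b). This proves \eqref{point} over $\E$.

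\emph{Step 3: sizes.} Regard $\E^{c^r}$ as a vector space over $\F_p$ and take $h^2$ copies of it, letting $\Phi_z(Z)$ act on each copy and replacing $K_w$ by its $h^2$ copies. This preserves \eqref{point} and the relative dimension of $K_w$, and gives $L=h^2[\E:\F_p]c^r$. Since $|\mathcal M|\le N+2(h+1)^JN+c$, both $L$ and $|\mathcal M|^r$ are at most $2^{\eta h/4}h^{O(1)}$. Finally $\log_2|\Gamma|\le|\mathcal M|^rU^2\log_2|\K|\le2^{\eta h}$ for large $h$.
\end{proof}

\section{A General PIR Scheme with Short Queries}\label{general}

In this section we fix a star product scheme $(D,\chi^{u,a})$ for $C$ and $t$. Implied constants may depend on it, but not on $m$. The letters $T$ and $T'$ always denote subsets of $[n]$ of size $t$.

\subsection{Query Spaces}

Two colluding servers that hold both keys of a point function may learn its point. When $t\ge2$, the point therefore cannot be the file index. We replace the index by short shares, which remain informative enough to confine each server's query to a small space.

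\begin{definition}\label{spaces}
A \emph{system of query spaces} consists of a finite set $\W$, subspaces $V(w)\subseteq\F_q^m$ for $w\in\W$, and, for each $i\in[m]$, a random tuple $(w_1,\dots,w_n)\in\W^n$. We require that for every outcome and every $\chi\in\F_q^n$ there are vectors $f_j\in V(w_j)$ with
\begin{equation}\label{valid}
\bigl(f_1(\ell),\dots,f_n(\ell)\bigr)\in D+\delta_{\ell i}\chi\qquad\text{for all }\ell\in[m].
\end{equation}
The system is \emph{$t$-hiding} if, for every $T$, the distribution of $(w_j)_{j\in T}$ does not depend on $i$.
\end{definition}

Condition \eqref{valid} says that the $f_j$ would work as star product queries. They need not be private, and they will never be sent. The \emph{trivial system} has $\W=[m]$, $V(w)=\F_qe_w$, $w_j=i$ and $f_j=\chi(j)e_i$. It is not hiding, but it will suffice for $t=1$.

\begin{lemma}\label{hiding}
For every $\eps>0$ there is a $t$-hiding system of query spaces with $m\le|\W|\le m^{O(1)}$ and $\dim V(w)=O(m^{1-1/n+\eps})$ for all $w$. The implied constants depend on $\eps$.
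\end{lemma}

\begin{proof}
Fix an integer $A\ge\max\{2,2^{1/\eps}\}$ and an extension $\F'$ of $\F_q$ with distinct nonzero elements $\zeta_1,\dots,\zeta_n$. Let $\sigma$ be the least integer with $A^{n\sigma}\ge m$, and regard $[m]$ as a subset of $[A]^{n\sigma}$. Then $e_i=e_{i_1}\otimes\dots\otimes e_{i_{n\sigma}}$ in $((\F')^A)^{\otimes n\sigma}$. Share each factor by Shamir's scheme \cite{Sha}:
\[
w_{j,l}=e_{i_l}+\zeta_j\,r_{l,1}+\dots+\zeta_j^t\,r_{l,t},\qquad w_j=(w_{j,1},\dots,w_{j,n\sigma}),
\]
where the vectors $r_{l,1},\dots,r_{l,t}\in(\F')^A$, for all $l$, are independent and uniform. Thus $\W=((\F')^A)^{n\sigma}$, which has the required size. Any $t$ of the $w_j$ are jointly uniform, and $e_{i_l}$ is a linear combination of any $t+1$ of the vectors $w_{j,l}$.

For $w\in\W$, let $V'(w)$ be the span of the pure tensors whose $l$th factor is the $l$th component of $w$ for at least $\sigma$ positions $l$. Its dimension is at most
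\[
\binom{n\sigma}\sigma A^{n\sigma-\sigma}\le(A^{n\sigma})^{\eps+1-1/n}=O(m^{1-1/n+\eps}).
\]

We expand $e_i$ one factor at a time, recording in each term how often the shares of each server have been used. If more than $t$ servers have been used fewer than $\sigma$ times in a term, write its next factor $e_{i_l}$ as a combination of the shares of $t+1$ such servers, and continue with each resulting term. No server is ever used more than $\sigma$ times, so the $n\sigma$ factors do not run out. When the process ends, each term lies in $V'(w_j)$ for all but at most $t$ servers $j$. Collecting terms gives
\begin{equation}\label{cnf}
e_i=\sum_TE_T,\qquad\text{where $E_T\in V'(w_j)$ for all $j\notin T$.}
\end{equation}
Restrict all tensors to the coordinates in $[m]$, and apply to each entry an $\F_q$-linear map $\F'\to\F_q$ that fixes $1$. Let $V(w)$ be the image of $V'(w)$. Its dimension is at most $[\F':\F_q]\dim V'(w)$, and \eqref{cnf} now holds in $\F_q^m$ with $V$ in place of $V'$.

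Since $D$ is $t$-uniform, each $T$ admits a vector $\chi^T\in D+\chi$ that vanishes on $T$. Put $f_j=\sum_T\chi^T(j)E_T$. Only sets with $j\notin T$ contribute, so $f_j\in V(w_j)$. Moreover $(f_j(\ell))_j=\sum_TE_T(\ell)\chi^T$, which lies in $D+\delta_{\ell i}\chi$ by \eqref{cnf}.
\end{proof}

\subsection{Scheme Construction}\label{construction}

Take a system of query spaces, and regard $\W$ as a subset of $\{0,1\}^h$ with $h=\lceil\log_2|\W|\rceil$. Take $L$, $\Gamma$, $g_w$, $\Phi_w$ and $K_w$ from Theorem~\ref{dpf} for some $\eta\le1/(2n)$, and extend scalars to $\F_q$. The following objects are fixed once and are known to everybody.

For each $T$ and $j\in T$, let $d^{j,T}\in D$ be a codeword that is $1$ at $j$ and $0$ on the rest of $T$. For each $w\in\W$, let $\phi_{w,1},\dots,\phi_{w,c}$ span $V(w)$ over $\F_p$, where $c=[\F_q:\F_p]\max_w\dim V(w)$. For $\ell\in[m]$, $\alpha\in[c]$ and $Z\in\Gamma$ put
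\[
\Psi^\ell_\alpha(Z)=\sum_{z\in\W}\phi_{z,\alpha}(\ell)\,\Phi_z(Z)\in\F_q^{L\times L}.
\]
By \eqref{point}, for every $w\in\W$,
\begin{equation}\label{psi}
\Psi^\ell_\alpha(Zg_w^\beta)-\Psi_\alpha^\ell(Z)\equiv\beta\,\phi_{w,\alpha}(\ell)\,I\pmod{K_w}.
\end{equation}

Let $L'=L-n\lfloor\eta L\rfloor-nh$, which is positive for large $h$. Fix $G\in\F_q^{L\times L'}$ such that
\begin{equation}\label{avoid}
Gv\notin K_{w_1}+\dots+K_{w_n}\qquad\text{for all $v\ne0$ and all $w_1,\dots,w_n\in\W$.}
\end{equation}
Such a matrix exists, since a uniformly random one fails with probability at most
\[
(q^{L'}-1)\,2^{nh}\,q^{n\lfloor\eta L\rfloor-L}<1.
\]
The files have $bL'$ rows, divided into $b$ blocks. We write $y_j^{\ell,a}\in\F_q^{L'}$ for the part of block $a$ of file $\ell$ that is stored on server $j$.

\medskip
1. \emph{Query Construction.} The user draws $(w_1,\dots,w_n)$ for the index $i$. It then does the following for each $(u,a)\in[s]\times[b]$, with fresh randomness each time. It takes vectors $f_j$ satisfying \eqref{valid} for $\chi=\chi^{u,a}$, and writes $f_j=\sum_\alpha\beta_{j,\alpha}\phi_{w_j,\alpha}$ with $\beta_{j,\alpha}\in\F_p$. For each $j$ and $\alpha$ independently, it chooses numbers $\beta_{j,T,\alpha}\in\{0,\dots,p-1\}$, one for each $T\ni j$, uniformly at random subject to
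\[
\sum_{T\ni j}\beta_{j,T,\alpha}\equiv\beta_{j,\alpha}\pmod p .
\]
For each triple $(j,T,\alpha)$ with $j\in T$, it draws an independent uniform key $Z_{j,T,\alpha}\in\Gamma$, and sends
\begin{equation}\label{keys}
\begin{cases}
Z_{j,T,\alpha}\,g_{w_j}^{\beta_{j,T,\alpha}}&\text{to server $j$,}\\
\text{nothing}&\text{to the other servers in $T$,}\\
Z_{j,T,\alpha}&\text{to the servers outside $T$.}
\end{cases}
\end{equation}

2. \emph{Responses.} For each $(u,a)$ and $\ell$, server $j'$ forms the matrix
\[
Q_{j'}^{\ell,u,a}=\sum_{(j,T,\alpha)}d^{j,T}(j')\,\Psi^\ell_\alpha\bigl(\text{its key for $(u,a)$ and $(j,T,\alpha)$}\bigr).
\]
The coefficient $d^{j,T}(j')$ is zero whenever it has no key. For each $u\in[s]$ it returns
\[
r^u_{j'}=\sum_{\ell,a}Q_{j'}^{\ell,u,a}\,G\,y_{j'}^{\ell,a}\in\F_q^L .
\]

3. \emph{Data Reconstruction.} The user reduces the responses modulo $K=K_{w_1}+\dots+K_{w_n}$, decodes them as in the star product scheme, and inverts $G$.

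\subsection{Proofs of Correctness and Privacy}

\begin{theorem}\label{correct}
The scheme of Section~\ref{construction} always recovers $x^i$. Its rate is $RL'/L$, where $R$ is the rate of the underlying star product scheme.
\end{theorem}

\begin{proof}
Fix $(u,a)$. Server $j'$ holds a shifted key exactly for the triples with $j=j'$, and for these $d^{j,T}(j')=1$. Applying \eqref{psi} to these triples and summing, we get
\begin{equation}\label{Q}
Q_{j'}^{\ell,u,a}\equiv\sum_{(j,T,\alpha)}d^{j,T}(j')\,\Psi_\alpha^\ell(Z_{j,T,\alpha})+f_{j'}(\ell)\,I\pmod K .
\end{equation}
For a linear form $\mu$ on $\F_q^L$, the vector $c^{\ell,a}_\mu=(\mu Gy_j^{\ell,a})_{j\in[n]}$ is a combination of encoded rows, and so lies in $C$. If $\mu$ vanishes on $K$, then \eqref{Q} and \eqref{valid} give
\[
\bigl(\mu\,Q_{j'}^{\ell,u,a}Gy_{j'}^{\ell,a}\bigr)_{j'}
=\sum_{(j,T,\alpha)}d^{j,T}\star c^{\ell,a}_{\mu\Psi^\ell_\alpha(Z_{j,T,\alpha})}+\bigl(f_{j'}(\ell)\bigr)_{j'}\star c_\mu^{\ell,a}
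\ \in\ C\star D+\delta_{\ell i}\,\chi^{u,a}\star c_\mu^{i,a}.
\]
Summing over $\ell$ and $a$ shows that $(\mu r^u_{j'})_{j'}$ equals $\sum_a\chi^{u,a}\star c_\mu^{i,a}$ modulo $C\star D$. Since \eqref{inj} is injective, the responses determine all $c_\mu^{i,a}$. As $\mu$ ranges over the forms vanishing on $K$, the user learns each $Gy_j^{i,a}$ modulo $K$. By \eqref{avoid} this determines $y^i$, and hence $x^i$. The file has $bL'k$ symbols and the download has $nsL$.
\end{proof}

\begin{theorem}\label{private}
If $t=1$, or if the system of query spaces is $t$-hiding, then the scheme of Section~\ref{construction} protects against $t$ colluding servers.
\end{theorem}

\begin{proof}
Fix a coalition $T'$, and condition on $i$ and on $(w_1,\dots,w_n)$. The keys belonging to different quadruples $(u,a,j,\alpha)$ are then independent, so we examine one quadruple.

If $j\notin T'$, then by \eqref{keys} the coalition receives only unshifted keys $Z_{j,T,\alpha}$. These are independent and uniform.

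Suppose that $j\in T'$. For $T=T'$ the coalition receives only the shifted key. That key is uniform and independent of the rest of the coalition's view, because $Z_{j,T',\alpha}$ occurs nowhere else in the view. What it receives for the sets $T\ne T'$ is determined by $w_j$, the keys $Z_{j,T,\alpha}$ and the numbers $\beta_{j,T,\alpha}$. These keys and numbers are independent and uniform, since the summand $\beta_{j,T',\alpha}$ is not among them.

The conditional distribution of the queries to $T'$ therefore depends only on $(w_j)_{j\in T'}$. For a $t$-hiding system, the distribution of this tuple does not depend on $i$. For $t=1$, no set $T\ne T'$ contains the member of $T'$, so the conditional distribution does not depend on the $w_j$ at all.
\end{proof}

Choosing the parameters now gives our main result.

\begin{theorem}\label{main}
Let $C$ be a linear $[n,k]$ code over $\F_q$ that has a star product scheme of rate $R$ against $t$ colluding servers, and let $\eps>0$. Put $\vartheta=0$ if $t=1$, and $\vartheta=1-1/n$ if $t\ge2$. For all large $m$, there is a PIR scheme for $m$ files stored with $C$ that protects against $t$ colluding servers, has rate at least $(1-\eps)R$, uses files with at most $m^\eps$ rows, and uploads at most $m^{\vartheta+\eps}$ bits.
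\end{theorem}

\begin{proof}
We may assume $\eps<1$. Use the trivial system if $t=1$, and otherwise the system of Lemma~\ref{hiding} with $\eps/3$ in place of $\eps$. In both cases $c=O(m^{\vartheta+\eps/3})$ and $\log_2m\le h\le\gamma\log_2m$ for a constant $\gamma$. Take $\eta=\min\{\eps/(3\gamma),\eps/(2n)\}$, so that $L$ and $\log_2|\Gamma|$ are at most $m^{\eps/3}$.

Theorems~\ref{correct} and~\ref{private} give correctness and privacy. For large $m$ we have $L'/L\ge1-n\eta-n/h\ge1-\eps$ and $bL'\le m^\eps$. Each of the $n$ servers receives at most $bs\,t\binom nt c$ keys, so the upload is $O(m^{\vartheta+2\eps/3})$ bits.
\end{proof}

\subsection{Remarks on the Construction}

The servers store exactly what they store in \cite{FGHK}. They apply $G$ when computing a response, they need no common randomness, and the field $\F_q$ does not grow with $m$. No assumption on $C$ is made beyond Definition~\ref{starscheme}. In particular, Theorem~\ref{main} applies to the two schemes that \cite{FGHK} describes for arbitrary MDS codes, of rate $1-k/n$ for $t=1$ and of rate $1/n$ for $t=n-k$.

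Almost all of the loss of rate comes from discarding $K$. It stays small because $K_w$ in Theorem~\ref{dpf} depends only on $w$ and not on the key. The errors of all $\Theta(c)$ point functions thus fall into the same $n$ subspaces.

\section{Short Queries for GRS Codes}

By \cite{FGHK}, an $[n,k]$ GRS code has a star product scheme of rate $\frac{n-(k+t-1)}n$ for each $1\le t\le n-k$, with $D$ a GRS code of dimension $t$ on the same evaluation points. Combining this with Theorem~\ref{main} bounds the total communication.

\begin{theorem}\label{grs}
Let $C$ be an $[n,k]$ GRS code, let $1\le t\le n-k$, let $\eps>0$, and let $\vartheta$ be as in Theorem~\ref{main}. For all large $m$, and for files with any number of rows, there is a PIR scheme that protects against $t$ colluding servers and whose upload and download together are at most
\[
\Bigl(\frac n{n-(k+t-1)}+\eps\Bigr)\Lambda+m^{\vartheta+\eps}
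\]
bits, where $\Lambda$ is the size of a file in bits.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{main} with a sufficiently small $\eps'<\eps$. Cut the files into stripes with the number of rows that this scheme requires, padding the last stripe with zero rows. The user sends one set of queries, and the servers answer it on every stripe, so privacy is unaffected. The download is at most $(\Lambda+O(m^{\eps'}))/((1-\eps')R)$ bits and the upload is at most $m^{\vartheta+\eps'}$ bits.
\end{proof}

The star product rate therefore governs the whole cost of retrieval as soon as $\Lambda\ge m^{\vartheta+\delta}$ for some fixed $\delta>0$. In the scheme of \cite{FGHK} this requires $\Lambda/m\to\infty$. For $k=1$ and for $t=1$, the capacity results of \cite{SJ,BU} show that the constant $\frac n{n-(k+t-1)}$ cannot be lowered, even with unlimited upload.

Unlike \cite{FGHK}, we let the number of rows grow with $m$. Some growth is unavoidable, at least when $n<k+2t$. We use a theorem of Kerenidis and de Wolf \cite{KdW}: a two-server PIR scheme for $m$ one-bit files whose responses have at most $\Delta$ bits has communication $\Omega(m/2^{6\Delta})$.

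\begin{proposition}
Let $C$ be an $[n,k]$ MDS code with $n<k+2t$, and let $\delta>0$. A PIR scheme that protects against $t$ colluding servers and uploads at most $m^{1-\delta}$ bits must download $\Omega(\log m)$ bits. If its rate is bounded away from zero, its files have $\Omega(\log m)$ bits.
\end{proposition}

\begin{proof}
Take a nonzero codeword of $C$ that vanishes on $k-1$ servers. Given $m$ bits, let the first row of $y^\ell$ be this codeword times the $\ell$th bit, and let all other rows be zero. The user can simulate the $k-1$ servers, which store only zeros. At most $2t$ servers remain. Split them into two groups of size at most $t$, and let a single server simulate each group. This is a two-server PIR scheme for the $m$ bits, with no more upload or download than before, and the quoted bound applies.
\end{proof}

Two questions remain open. The number of rows needed lies between logarithmic and $m^\eps$ in the range of the proposition, and we do not know the true order. Also, for $t\ge2$ we do not know whether the star product rate can be approached with upload $m^\eps$. By Theorems~\ref{correct} and~\ref{private}, it would be enough to find $t$-hiding systems of query spaces with $|\W|=m^{O(1)}$ and dimension $m^\eps$.

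\section{An example with two colluding servers}

We show how the keys are laid out for the $[5,2]$ code that is used as an example in \cite{FGHK}.

\begin{example}
Let $C=D$ be the Reed--Solomon code of dimension $2$ over $\F_5$ with evaluation points $0,\dots,4$. Let $t=2$, $b=s=1$ and $\chi=(1,1,0,0,0)$. The code $C\star D$ has minimum distance $3$, so this is a star product scheme of rate $2/5$.

The user draws $w_1,\dots,w_5$ and computes $f_1,\dots,f_5$ as in Lemma~\ref{hiding}. Consider one coordinate $\beta=\beta_{1,\alpha}$ of $f_1$, and write $g=g_{w_1}$. The user splits $\beta=\beta_2+\beta_3+\beta_4+\beta_5$ at random and sends the following keys.
\[
\begin{array}{c|c|ccccc}
T&d^{1,T}&\text{server }1&\text{server }2&\text{server }3&\text{server }4&\text{server }5\\\hline
\{1,2\}&(1,0,4,3,2)&Z_2g^{\beta_2}&-&Z_2&Z_2&Z_2\\
\{1,3\}&(1,3,0,2,4)&Z_3g^{\beta_3}&Z_3&-&Z_3&Z_3\\
\{1,4\}&(1,4,2,0,3)&Z_4g^{\beta_4}&Z_4&Z_4&-&Z_4\\
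\{1,5\}&(1,2,3,4,0)&Z_5g^{\beta_5}&Z_5&Z_5&Z_5&-
\end{array}
\]
If server $1$ held the unshifted keys, each line would contribute only codewords of $C\star D$ to the responses. Modulo $K_{w_1}$, the four shifts together add $\beta\phi_{w_1,\alpha}(\ell)I$ to the coefficient that server $1$ applies to file $\ell$. The sum of these terms over $\alpha$ is $f_1(\ell)I$, and the other four servers are treated in the same way.

A pair that excludes server $1$ sees only uniform keys in this table. The pair $\{1,2\}$ may learn $w_1,\beta_3,\beta_4,\beta_5$ from it, but learns nothing about $\beta_2$, and so nothing about $\beta$. Over all tables, the view of this pair can be generated from $(w_1,w_2)$, which is uniform for every $i$. For large $m$, retrieving a file of $\Lambda$ bits costs at most $(\frac52+\eps)\Lambda+m^{4/5+\eps}$ bits, compared with $\frac52\Lambda+\Theta(m)$ for the original scheme.
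\end{example}

\end{document}
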